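# Spurious Limits of Multi-Level Stochastic Gradient Methods: A Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-level stochastic gradient methods minimize a composition of $T$ expectations by applying the chain rule at estimates of the inner values. Yang, Wang and Fang proved almost sure convergence under assumptions that include smoothness of every component but the innermost. We ask how far this extends to Lipschitz components. Call an algorithm *safe* if, on every such problem, it has probability zero of converging to a point that is not Clarke stationary.

We consider gradient steps of size $k^{-a}$, $0<a\le1$, with added Gaussian noise. The chain rule is evaluated at the current iterate and at arbitrary estimates of the inner values, and the first $k$ steps use $\mathcal O(k^q)$ queries, $q\ge1$. Jacobian samples are bounded and the value noise has bounded moments. For every $T\ge2$, we prove that a safe estimator exists if and only if $q\ge2a$. With a bounded average number of queries per step, safety is therefore possible exactly when the stepsizes are *not* square-summable. For $T=1$, every $a$ is safe.

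When $q<2a$, every estimator can be led to any prescribed point of any Lipschitz objective with probability close to one. This follows from a lower bound on the queries of arbitrary algorithms. We also give a one-dimensional convex problem on which both algorithms of Yang, Wang and Fang converge to a non-optimal point with positive probability.

## 1 Introduction

Stochastic gradient methods are routinely applied to nonsmooth models, with gradients computed by the chain rule. At a kink the chain rule can return a vector that is not a subgradient, and this creates spurious stationary points [5]. When the objective is a single expectation, these points are harmless, because randomly initialized or perturbed iterates do not land on the kinks [3, 4, 15].

In this paper, we show that nested expectations behave differently. We consider the *$T$-level problem*

$$\min_{x\in\mathcal X}\ F(x)=f^{(1)}\Big(x,f^{(2)}\big(x,\cdots f^{(T)}(x)\cdots\big)\Big),\qquad f^{(j)}=\mathbb E\big[f^{(j)}_{\omega_j}\big].\tag{1.1}$$

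Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and the components $f^{(j)}:\mathbb R^d\times\mathbb R^{d_j}\to\mathbb R^{d_{j-1}}$ are Lipschitz, with $d_0=1$ and $d_T=0$. This is the form used in [13]. Appending $x$ to each inner output turns it into the form of Yang, Wang and Fang [16]. The components are accessed through a sample oracle:

- A query consists of a level $j$ and a point $z=(x,y)$.
- The answer is a noisy value $\hat f$ and a noisy Jacobian $\hat J$ of $f^{(j)}$ at $z$.

The natural approach is a *plug-in method*,

$$x_{k+1}=x_k-\alpha_k(G_k+\nu\xi_k),\qquad \alpha_k=k^{-a},\quad 0<a\le 1.\tag{1.2}$$

The vector $G_k$ is the chain-rule product of Jacobian samples taken at $x_k$ and at estimates $y_k^{(j)}$ of the inner values. The $\xi_k$ are independent standard Gaussian vectors, which keep the iterates off the kinks when $\nu>0$.

One might expect any consistent estimates to work. However, an estimation error can widen a kink into a basin, and a method that shortens its steps faster than the basin shrinks may never leave it. After $n$ samples the error is still of order $n^{-1/2}$. We show that this is exactly the critical step length.

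Convergence of compositional gradient methods was established in [14] for two levels and in [16] for $T$ levels, with smooth outer components. The conclusion of [16] raises the case of further nonsmooth components. Later work obtained level-independent rates for smooth problems [1], and optimal rates for nonsmooth components that are convex and monotone [20].

The closest earlier result is due to Ruszczyński [13]. For generalized differentiable components, he proves convergence to points that are stationary for the set of all chain-rule products. That set can be larger than the Clarke subdifferential. Complexity bounds for a related chain-rule notion appear in [17], and gradient-free methods with a fixed smoothing radius appear in [11]. Han, Li and Zhang [9] show that nonlinear dependence on a fast variable can slow two-timescale methods. Li [10] shows that one-level subgradient methods can converge to Clarke stationary points that are not minimizers. The limits constructed below are not Clarke stationary at all.

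We prove three results, under the oracle conditions of Assumption 2.1.

1. **A lower bound for every algorithm.** Pad a one-level problem with an irrelevant $m$-dimensional inner expectation, and let $\gamma>1/m$. For almost every value of that expectation, the outermost-level queries of a safe algorithm cannot approach a given limit at rate $n^{-1/2-\gamma}$ (Theorem 2.1). As a consequence, (1.2) is unsafe for every estimator that uses $\mathcal O(k^q)$ queries with $q<2a$ (Theorem 2.2).
2. **A matching method.** If $\nu>0$, then $\mathcal O(k+k^{2a})$ queries make (1.2) safe at every depth. For semialgebraic components and bounded iterates, the objective values converge to a Clarke stationary value (Theorem 3.1).
3. **Counterexamples for existing methods.** Both algorithms of [16] can fail on a convex problem whose outer component is a minimum. The conclusion of [13] cannot be strengthened to Clarke stationarity (Section 4).

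| Setting | Property of limits | Queries in $k$ steps |
|---|---|---|
| $T=1$, nonsmooth | Clarke stationary | $k$ suffice [3, 4] |
| $T\ge2$, smooth outer components and $F$ | stationary | $\mathcal O(k)$ suffice [16] |
| $T\ge2$, generalized differentiable | chain-rule stationary | $\mathcal O(k)$ suffice [13] |
| $T\ge2$, Lipschitz, method (1.2), $\nu>0$ | Clarke stationary | $\mathcal O(k^q)$ suffice iff $q\ge\max\{1,2a\}$ [\*] |

Table 1: Guarantees on limits, each under the assumptions of its source. The mark [\*] refers to this paper.

**Paper Organization.** Section 2 proves the lower bounds, and Section 3 gives the matching method. Section 4 treats existing algorithms, and Section 5 concludes. The remaining proofs are in the appendices.

**Notation and Definitions.** We write $\mathrm Df$ for the Jacobian and $\partial f$ for the Clarke Jacobian or subdifferential. A point $x\in\mathcal X$ is *stationary* if $0\in\partial F(x)+N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone. The *value functions* are
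$$\Phi^{(j-1)}(x)=f^{(j)}(x,\Phi^{(j)}(x)),$$
where $\Phi^{(T)}$ is empty and $\Phi^{(0)}=F$. The *chain product* of matrices $J^{(j)}=[J^{(j)}_x\ J^{(j)}_y]$ is the transpose of $P_1$, where $P_T=J^{(T)}_x$ and $P_j=J^{(j)}_x+J^{(j)}_yP_{j+1}$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=1$.

## 2 A Lower Bound Based On Indistinguishable Problems

### 2.1 Safe Algorithms and Plug-In Methods

We work with the following class of problems.

**Assumption 2.1.**

(i) Each $f^{(j)}$ is Lipschitz.

(ii) Given the past, the answer to a query $(j,z)$ has a law that depends only on $(j,z)$, in a measurable way.

(iii) $\mathbb E\hat f=f^{(j)}(z)$, and $\sup_z\mathbb E\|\hat f-f^{(j)}(z)\|^r<\infty$ for every $r\ge1$.

(iv) The samples $\hat J$ are uniformly bounded, and $\mathbb E\hat J=\mathrm Df^{(j)}(z)$ for Lebesgue-almost every $z$.

An *algorithm* is a measurable, possibly randomized rule that makes queries and produces iterates $x_k$. It is given $\mathcal X$, the dimensions and a starting point. It is *safe* if, on every problem satisfying Assumption 2.1, the probability that $x_k$ converges to a nonstationary point is zero.

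A *plug-in method* has $\mathcal X=\mathbb R^d$ and follows (1.2), where $G_k$ is the chain product of fresh Jacobian samples at the points $(x_k,y_k^{(j)})$. Its *estimator* may compute the $y_k^{(j)}$ from the whole history in any way. Before doing so, it may query levels $2,\dots,T$ anywhere, and level 1 at points of the form $(x_k,\cdot)$. The method has *budget* $\mathcal O(k^q)$ if it makes at most $C_0k^q$ queries in its first $k$ iterations. The constant $C_0$ may depend on the dimensions.

### 2.2 A Lower Bound For Arbitrary Algorithms

Fix $T\ge2$, an integer $m\ge1$, a point $x^\circ\in\mathcal X$, and Lipschitz functions $h,F:\mathbb R^d\to\mathbb R$ with $h(x^\circ)=F(x^\circ)$.

We build two problems with the same inner levels. Level 2 is a constant $\theta\in\mathbb R^m$. Its value samples are $\theta+\zeta$ with $\zeta\sim N(0,I_m)$, and its Jacobian samples are zero. Any deeper levels are identically zero and noiseless. The problems differ at level 1:

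$$\mathcal D_\theta:\quad f^{(1)}(x,y)=h(x),$$

$$\mathcal P_{\theta,\Lambda}:\quad f^{(1)}(x,y)=\operatorname{median}\big\{F(x)-\Lambda\|y-\theta\|_\infty,\ h(x),\ F(x)+\Lambda\|y-\theta\|_\infty\big\}.$$

The *decoy* $\mathcal D_\theta$ has objective $h$, and $\mathcal P_{\theta,\Lambda}$ has objective $F$. The two outer components agree on the open set

$$\big\{(x,y):\ |h(x)-F(x)|<\Lambda\|y-\theta\|_\infty\big\}.\tag{2.1}$$

At level 1 the oracle returns the exact value and a Clarke subgradient, which is the gradient wherever that exists. We use the same selection for both problems on (2.1). Both problems satisfy Assumption 2.1, and their components are piecewise linear if $h$ and $F$ are.

Hiding one function within a small error of another is a familiar device in approximately convex optimization [12]. Here the size of the error is set by the algorithm's own estimate of $\theta$.

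Denote the $n$-th query by $(j_n,(u_n,w_n))$, so that $u_n$ is its $x$-part.

**Theorem 2.1** (Fast algorithms are unsafe)**.** Let $\gamma>1/m$. For an arbitrary algorithm, let $E$ be the event that

$$x_k\to x^\circ\qquad\text{and}\qquad \sup_{n:\,j_n=1}n^{1/2+\gamma}\|u_n-x^\circ\|<\infty .$$

Then the following hold for Lebesgue-almost every $\theta$.

(a) $\liminf_{\Lambda\to\infty}\mathbb P_{\mathcal P_{\theta,\Lambda}}(x_k\to x^\circ)\ge\mathbb P_{\mathcal D_\theta}(E)$.

(b) If the algorithm is safe and $\mathcal X\neq\{x^\circ\}$, then $\mathbb P_{\mathcal D_\theta}(E)=0$.

*Proof.* For the run on the decoy, define

$$\kappa=\inf_{n:\,j_n=1}n^{1/2+\gamma}\|w_n-\theta\|_\infty,\qquad \kappa'=\sup_{n:\,j_n=1}n^{1/2+\gamma}|h(u_n)-F(u_n)|.$$

The following lemma says that no algorithm can estimate or guess $\theta$ too well.

**Lemma 2.1.** If $\theta$ is drawn from $N(0,I_m)$, then $\mathbb P(\kappa<t)\le t^m\sum_{n\ge1}n^{-m\gamma}$ for every $t>0$ and every algorithm.

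The series converges, so Fubini's theorem gives $\kappa>0$ almost surely for almost every $\theta$. On $E$ we have $\kappa'<\infty$, because $h-F$ is Lipschitz and vanishes at $x^\circ$.

Run the algorithm on both problems with the same internal randomness and the same noise. If $\kappa'<\Lambda\kappa$, every level-1 query of the decoy run lies in (2.1). Induction on $n$ then gives

$$\text{the two runs coincide on the event }\{\kappa'<\Lambda\kappa\}.\tag{2.2}$$

As $\Lambda\to\infty$, the events $E\cap\{\kappa'<\Lambda\kappa\}$ increase to $E$ up to a null set. This proves (a).

For (b), pick $x^*\in\mathcal X\setminus\{x^\circ\}$, and let $F$ be $\|x-x^*\|_1$ plus the constant that makes $F(x^\circ)=h(x^\circ)$. Then $x^\circ$ is not stationary, so the left side of (a) is zero. □

### 2.3 A Lower Bound For Plug-In Methods

On a suitable decoy, the iterates of a plug-in method do not depend on its estimator. This yields a bound for all estimators at once.

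**Theorem 2.2** (Failure of every estimator)**.** Let $T\ge2$, $\nu\ge0$ and $1\le q<2a$. Consider a plug-in method with budget $\mathcal O(k^q)$. For every Lipschitz $F$, all $x_1,x^\circ\in\mathbb R^d$ and every $\delta>0$, there is a problem with objective $F$, satisfying Assumption 2.1, on which

$$\mathbb P(x_k\to x^\circ)\ge1-\delta.$$

Its components are piecewise linear if $F$ is.

*Proof.* Choose $\gamma>0$ with $q(1/2+\gamma)<a$, choose $m>1/\gamma$, and let $h(x)=F(x^\circ)+\|x-x^\circ\|_1$. On the decoy we have $G_k=\operatorname{sgn}(x_k-x^\circ)$. The next lemma therefore applies to each coordinate of $x_k-x^\circ$.

**Lemma 2.2.** Let $0<a\le1$ and $\nu\ge0$. The scalar recursion $X_{k+1}=X_k-k^{-a}(\operatorname{sgn}X_k+\nu\xi_k)$ satisfies $|X_k|=\mathcal O(k^{-a}\log k)$ almost surely.

A level-1 query in iteration $k$ has $u_n=x_k$ and $n\le C_0k^q$. Hence

$$\kappa'\le K:=\sup_k\,(C_0k^q)^{1/2+\gamma}|h(x_k)-F(x_k)|<\infty\quad\text{almost surely}.$$

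The law of $K$ depends on neither $\theta$ nor the estimator. Draw $\theta$ from $N(0,I_m)$. By Lemma 2.1, choose $t$ with $\mathbb P(\kappa<t)\le\delta/2$. Then choose $\Lambda$ with $\mathbb P(K\ge\Lambda t)\le\delta/2$.

By (2.2), the run on $\mathcal P_{\theta,\Lambda}$ converges to $x^\circ$ with probability at least $1-\delta$, on average over $\theta$. Some fixed $\theta$ does at least as well as the average. □

The choice of $\Lambda$ depends on the estimator only through its budget. The estimator may thus be told everything about the problem except $\theta$. Also, when $\nu>0$, the trapped run almost surely queries only points of differentiability after its first iteration. No convention for derivatives at kinks can repair it.

## 3 A Safe Multi-Level Stochastic Gradient Algorithm

We now show that the exponent $2a$ is attained, with no logarithmic loss.

### 3.1 A Tracking Scheme With Short Accurate Windows

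Our aim is to make the estimation error much smaller than the step length. The budget does not allow this at every step by fresh sampling. We instead do it on a short window in each dyadic epoch, using three devices.

- The window opens with one large batch and a random offset. With probability bounded away from zero, the offset cancels most of the sampling error.
- The estimates are then carried along the path by integrating Jacobian samples. This combines path-integrated estimators [8, 19] with sampling at a random point of a segment [6, 18].
- The estimates are perturbed on separated scales, one per level. This multi-level form of randomized smoothing [7] makes the chain rule valid on average.

Fix a sequence $\varepsilon_0,\varepsilon_1,\ldots$ in $\{1/2,1/3,\dots\}$ that takes each value infinitely often. *Epoch* $i$ consists of the iterations $2^i\le k<2^{i+1}$. Its parameters are

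$$s=2^i,\quad\alpha=\alpha_s,\quad\varepsilon=\varepsilon_i,\quad\tau=\varepsilon^T,\quad\ell=\lfloor\tau/\alpha\rfloor,\quad B=\lceil1/(\tau\alpha)\rceil.$$

Its *window* is $\{s,\dots,s+\ell\}$. Since $\ell\le s/2$, the window lies in the epoch, and $\tfrac23\alpha\le\alpha_k\le\alpha$ on it. We also define refresh times by $t_0=1$ and $t_{l+1}=t_l+\lceil t_l^{a/2}\rceil$.

A *forward pass of size $N$* at $x$ runs through $j=T,\dots,2$. It sets $v^{(j-1)}$ to the average of $N$ value samples of level $j$ at $(x,v^{(j)})$. Below, each $\Gamma$ and $Z$ is a fresh standard Gaussian vector, and each $U$ is a fresh uniform variable on $[0,1]$. We write $z_k^{(j)}=(x_k,v_k^{(j)})$, with $z_k^{(T)}=x_k$.

---

**Algorithm 1** Windowed $T$-Level Stochastic Gradient Method

**Input:** $x_1\in\mathbb R^d$, $a\in(0,1]$, $\nu>0$.

**for** $k=1,2,\dots$, with the parameters of the current epoch, **do**

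1. If $k=t_l$ for some $l$, run a forward pass of size $t_{l+1}-t_l$ at $x_k$ and store the result.
2. Compute $v_k$ as follows.
   - If $k=s$, run a forward pass of size $\lceil\alpha^{-2}\rceil$ at $x_k$, adding $\alpha\Gamma$ to each average before passing it on.
   - If $s<k\le s+\ell$, go through $j=T,\dots,2$. Put $\Delta=z_k^{(j)}-z_{k-1}^{(j)}$. Let $\bar J$ be the average of $B$ Jacobian samples of level $j$ at independent points $z_{k-1}^{(j)}+U\Delta+\alpha^2\Gamma$. Set $v_k^{(j-1)}=v_{k-1}^{(j-1)}+\bar J\Delta$.
   - Otherwise, let $v_k$ be the result last stored in step 1.
3. Set $y_k^{(j)}=v_k^{(j)}+\varepsilon^j\alpha Z_k^{(j)}$ for $j=1,\dots,T-1$.
4. Sample $G_k$, draw $\xi_k$, and update $x_k$ by (1.2).

**end for**

---

The algorithm does not use any Lipschitz constant or noise bound.

### 3.2 Almost Sure Convergence

**Theorem 3.1** (Safety with $\mathcal O(k+k^{2a})$ queries)**.** Let Assumption 2.1 hold, with $T\ge1$, $\mathcal X=\mathbb R^d$, $0<a\le1$ and $\nu>0$. Algorithm 1 makes $\mathcal O(k+k^{2a})$ queries in its first $k$ iterations, and exactly $k$ if $T=1$. Almost surely, the following hold.

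(a) If $x_k$ converges, its limit is stationary.

(b) If the components are semialgebraic and $\{x_k\}$ is bounded, then $F(x_k)$ converges and some limit point of $\{x_k\}$ is stationary. If $F$ is also convex, every limit point is a minimizer.

*Proof.* Steps 1 and 4 cost $\mathcal O(k)$ queries. A window costs $(T-1)(\lceil\alpha^{-2}\rceil+\ell B)=\mathcal O(2^{2ai})$ queries, and these sum to $\mathcal O(k^{2a})$.

From here on, $C$ denotes constants that depend on the problem and on $\nu$, but not on $\varepsilon$, $i$ or $k$. Let

$$e_k=\max_{1\le j<T}\|v_k^{(j)}-\Phi^{(j)}(x_k)\|,$$

with $e_k=0$ if $T=1$. Let $\mathbb F_i$ be the history at the start of epoch $i$, and let $\mathbb F_i^+$ be the history once $v_s$ has been computed. We first control the estimates.

**Lemma 3.1.**

(a) For each $\varepsilon$ there is $c(\varepsilon)>0$ with the following property. Every sufficiently late epoch with $\varepsilon_i=\varepsilon$ has an event $A_i\in\mathbb F_i^+$ such that $\mathbb P(A_i\mid\mathbb F_i)\ge c(\varepsilon)$ and, on $A_i$, $\mathbb E[e_k\mid\mathbb F_i^+]\le C\tau\alpha$ throughout the window.

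(b) $e_k\to0$ almost surely.

The next lemma turns accurate values into accurate gradients. It needs only Lipschitz continuity, and the estimation error may depend on $x$ in any way.

**Lemma 3.2.** Let $x\sim N(\bar x,\lambda^2I)$ with $\lambda>0$. Let $v^{(1)},\dots,v^{(T-1)}$ be arbitrary random vectors, and put $e=\max_j\|v^{(j)}-\Phi^{(j)}(x)\|$. Let $y^{(j)}=v^{(j)}+\varepsilon^j\alpha Z^{(j)}$, with the $Z^{(j)}$ independent of each other and of $(x,v)$. The chain product $G$ of fresh samples at the points $(x,y^{(j)})$ satisfies

$$\|\mathbb EG-\mathbb E\nabla F(x)\|\le C\Big(\varepsilon+\frac{\varepsilon\alpha}{\lambda}+\frac{\mathbb Ee}{\varepsilon^{T-1}\alpha}\Big).$$

Together, these lemmas show that infinitely many windows nearly follow the true subgradient flow. Let $\Omega$ be the set of limit points of $\{x_k\}$.

**Lemma 3.3.** Almost surely, if $\{x_k\}$ is bounded, the following holds for each $\varepsilon\in\{1/2,1/3,\dots\}$ and $\tau=\varepsilon^T$. There are a Lipschitz arc $X:[0,\tau/2]\to\Omega$ and a measurable $g$ with $g(t)\in\partial F(X(t))$ almost everywhere, such that

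$$\frac2\tau\int_0^{\tau/2}\|\dot X(t)+g(t)\|\,dt\le C\varepsilon.\tag{3.1}$$

If $x_k\to x^*$, the arc is constant, and (3.1) gives $\operatorname{dist}(0,\partial F(x^*))\le C\varepsilon$ for every $\varepsilon$. This proves (a).

For (b), we also need to control the iterations outside the windows.

**Lemma 3.4.** Let the components be semialgebraic.

(a) Along every Lipschitz arc $X$, for almost every $t$, we have $(F\circ X)'(t)=\langle p,\dot X(t)\rangle$ for all $p\in\partial F(X(t))$.

(b) Almost surely, if $\{x_k\}$ is bounded, then $F$ is constant on $\Omega$.

It follows that $F(x_k)$ converges, and that $\langle g,\dot X\rangle=0$ almost everywhere on the arc of Lemma 3.3. Hence $\|g\|\le\|\dot X+g\|$. By (3.1), some point of $\Omega$ has a subgradient of norm at most $C\varepsilon$.

The set $\Omega$ is compact and $\partial F$ has a closed graph, so letting $\varepsilon\to0$ gives a stationary point in $\Omega$. If $F$ is convex, this point is a minimizer. So is every other point of $\Omega$, since $F$ is constant there. □

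Theorems 2.2 and 3.1 together give the threshold.

**Corollary 3.1** (Exact sampling threshold)**.** Let $T\ge2$, $\nu>0$, $0<a\le1$ and $q\ge1$. A safe plug-in method with budget $\mathcal O(k^q)$ exists if and only if $q\ge2a$. In particular, one with budget $\mathcal O(k)$ exists if and only if $\sum_k\alpha_k^2=\infty$.

The exponent $1/2$ in Theorem 2.1 is also sharp. With $a=1/2$, Algorithm 1 is safe. By Lemma 2.2, its level-1 queries on the decoy $h(x)=\|x\|_1$ satisfy $\|u_n\|=\mathcal O(n^{-1/2}\log n)$ for every $m$. Without the irrelevant inner level, the choice $a=1$ is safe and achieves $\mathcal O(n^{-1}\log n)$.

## 4 Examples

In this section, we give explicit failures of existing methods.

### 4.1 The Basic and Accelerated Multi-Timescale Methods

The multi-stage application in [16] has minimum operators as outer components, and [16] suggests smoothing them. We show that its algorithms cannot be applied to such operators directly. Here we use the form $F=f^{(1)}\circ\cdots\circ f^{(T)}$ of that paper, with $\mathcal X=\mathbb R$.

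For $\zeta\sim N(0,I_m)$ and $\sigma>0$, define

$$H(x)=\big(|x-1|-1,\ |x|\big),$$

$$A_\zeta(u_1,u_2)=\big(u_1,\ u_2+\sigma\zeta_1,\ u_2-\sigma\zeta_1,\ \dots,\ u_2+\sigma\zeta_m,\ u_2-\sigma\zeta_m\big).$$

Let $f^{(1)}$ be the minimum of its $2m+1$ arguments. For $T=2$, let $f^{(2)}_\zeta=A_\zeta\circ H$. For $T\ge3$, let $f^{(2)}_\zeta=A_\zeta$ and $f^{(T)}=H$, with identity maps in between. The objective is

$$F(x)=|x-1|-1.$$

It is convex, has its minimizer at $1$, and has slope $-1$ at $0$. We differentiate $|\cdot|$ as $\operatorname{sgn}$ and break ties in the minimum toward the first coordinate. At the exact inner values, the chain rule then always returns a true subgradient of $F$.

With $y_k^{(T)}=x_k$, the algorithms of [16] use the updates

$$y^{(j)}_{k+1}=(1-\beta_{j,k})y_k^{(j)}+\beta_{j,k}f^{(j+1)}_{\omega}(\hat y).$$

The basic method $T$-SCGD takes $\hat y=y_{k+1}^{(j+1)}$. The accelerated method $a$-TSCGD takes

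$$\hat y=y_k^{(j+1)}+\big(y_{k+1}^{(j+1)}-y_k^{(j+1)}\big)/\beta_{j,k},$$

except at the nonsmooth innermost level, where it uses the basic update. We start the estimates from one sampled forward pass at $x_1$. We also allow an added term $\nu\xi_k$ in the gradient, as in (1.2). The original methods have $\nu=0$.

**Theorem 4.1** (Spurious limits of $T$-SCGD and $a$-TSCGD)**.** Let $T\ge2$, $\nu\ge0$ and $\alpha_k=k^{-a}$ with $0<a\le1$. Let $\beta_{j,k}=c_jk^{-b_j}$ with $c_j>0$ and $0<b_j<1$, and suppose that $m(a-b_1/2)>1$. For either method and every $x_1$, the probability that $x_k\to0$ is positive for every $\sigma>0$, and it tends to one as $\sigma\to\infty$.

The proof is in Appendix C. A suitable $m$ exists whenever $b_1\le a$, so these methods fail even when $a\le1/2$. For the stepsizes in Theorems 2.2 and 3.2 of [16], $m=3$ suffices.

### 4.2 The Single-Timescale Method With Averaged Gradients

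The method of [13] updates its decision by

$$x_{k+1}=x_k+\alpha_k\big(\Pi_{\mathcal X}(x_k-p_k/\rho)-x_k\big),\qquad p_{k+1}=(1-c\alpha_k)p_k+c\alpha_kG_{k+1},$$

where $\rho,c>0$ and $\Pi_{\mathcal X}$ is the projection. Let $\alpha_k\le\min\{1,1/c\}$ be proportional to $k^{-a}$ with $0<a<1$. Allow any estimator in the sense of Section 2.1 with a polynomial budget.

Take $\mathcal X=[0,1]$, $x^\circ=0$, $h(x)=x$ and $F(x)=-x$. On the decoy, $G_k=1$, so $p_k\to1$. Once $p_k\ge1/2$, we have

$$x_{k+1}\le(1-c'\alpha_k)x_k,\qquad c'=\min\{1,1/(2\rho)\}.$$

Thus $x_k\to0$ faster than any power of $k$, and Theorem 2.1(a) applies with $m=1$ and $\gamma=2$. On a piecewise linear problem, the method converges with probability arbitrarily close to one to the *maximizer* of a linear objective.

## 5 Conclusion

For nested problems with Lipschitz components, consistent estimates of the inner values do not guarantee stationary limits. Under Assumption 2.1, with polynomial stepsizes and Gaussian perturbations, a plug-in method can be made safe exactly when its budget is at least of order $\alpha_k^{-2}$, among polynomial budgets. The threshold is the same for all $T\ge2$ and is absent for $T=1$.

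Three questions remain. First, we do not locate the threshold for non-polynomial stepsizes or for a fixed inner dimension $m$. Second, for nonconvex objectives and nonconvergent iterates, Theorem 3.1(b) gives one stationary limit point. We do not know the least budget that makes all limit points stationary. Third, Theorem 2.1 constrains queries rather than outputs, so it does not exclude methods that keep probing away from their iterates. It would be useful to know how rarely they can afford to do so.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Let $R$ be the algorithm's internal randomness. Let $\theta+\zeta_n$ be the value sample used if the $n$-th query goes to level 2. On the decoy, no other answer involves $\theta$. The $n$-th query is therefore a function of

$$(R,\ \theta+\zeta_1,\dots,\theta+\zeta_{n-1}).$$

Given these variables, $\theta$ is Gaussian with covariance $I_m/n$. Each coordinate falls in a given interval of length $2r$ with probability at most $r\sqrt n$. Hence

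$$\mathbb P\big(j_n=1,\ \|w_n-\theta\|_\infty<tn^{-1/2-\gamma}\big)\le t^mn^{-m\gamma}.$$

Summing over $n$ gives the claim. □

### A.2 Proof of Lemma 2.2

The variables $\chi_k=\nu\xi_k\operatorname{sgn}X_k$ are independent with law $N(0,\nu^2)$, and

$$|X_{k+1}|=\big||X_k|-\alpha_k(1+\chi_k)\big|\le\max\big\{|X_k|-\alpha_k(1+\chi_k),\ \alpha_k(1+|\chi_k|)\big\}.\tag{A.1}$$

Put $\phi_l=\alpha_l\log l$ and $S_{l,k}=\sum_{i=l}^{k-1}\alpha_i$. We claim that, almost surely, all large $l$ satisfy

$$-\sum_{i=l}^{k-1}\alpha_i\chi_i\le\tfrac12S_{l,k}+2\nu^2\phi_l\qquad\text{for all }k\ge l.\tag{A.2}$$

This is trivial if $\nu=0$. Otherwise, let $\lambda=1/(\nu^2\alpha_l)$. Since $\alpha_i\le\alpha_l$ for $i\ge l$, the process

$$\exp\Big(-\lambda\sum_{i=l}^{k-1}\alpha_i\chi_i-\tfrac\lambda2S_{l,k}\Big),\qquad k\ge l,$$

is a supermartingale starting at one. By the maximal inequality, (A.2) fails with probability at most $l^{-2}$. The Borel–Cantelli lemma proves the claim.

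We also have $|\chi_l|=\mathcal O(\sqrt{\log l})$ almost surely, and $\phi_l-\phi_{l+1}=o(\alpha_l)$. Put $M=1+2\nu^2$. There is thus a random $l_0$ such that, for all $k\ge l\ge l_0$, (A.2) holds and

$$\alpha_{l-1}(1+|\chi_{l-1}|)\le\phi_l,\qquad M(\phi_l-\phi_k)\le\tfrac12S_{l,k}.$$

Iterating (A.1) from $l_0$ gives

$$|X_k|\le\max\Big\{|X_{l_0}|+2\nu^2\phi_{l_0}-\tfrac12S_{l_0,k},\ \max_{l_0<l\le k}\big(M\phi_l-\tfrac12S_{l,k}\big)\Big\}.$$

The first term tends to $-\infty$, and the second is at most $M\phi_k$. □

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

For $2\le j\le T$, define the residual $r_k^{(j)}=v_k^{(j-1)}-f^{(j)}(z_k^{(j)})$. Lipschitz continuity gives $e_k\le C\sum_j\|r_k^{(j)}\|$.

*Inside a window.* Let $\bar f^{(j)}(z)=\mathbb Ef^{(j)}(z+\alpha^2\Gamma)$. This function is continuously differentiable and lies uniformly within $C\alpha^2$ of $f^{(j)}$. Its Jacobian is $\mathbb E\,\mathrm Df^{(j)}(z+\alpha^2\Gamma)$.

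Condition on everything computed before the batch that defines $\bar J$. By Assumption 2.1(iv), the increment $\bar J\Delta$ has mean

$$\int_0^1\mathrm D\bar f^{(j)}(z_{k-1}^{(j)}+u\Delta)\Delta\,du=\bar f^{(j)}(z_k^{(j)})-\bar f^{(j)}(z_{k-1}^{(j)}),$$

and variance at most $C\|\Delta\|^2/B$. The Jacobian samples are bounded, so induction over the levels gives

$$\|\Delta\|\le C\|x_k-x_{k-1}\|\le C\alpha(1+\|\xi_{k-1}\|).$$

The conditional means telescope, and the centered increments are orthogonal. Since $\ell/B\le\tau^2$, every $k$ in the window satisfies

$$\mathbb E\big[\|r_k^{(j)}-r_s^{(j)}\|^2\mid\mathbb F_i^+\big]\le C\ell\alpha^2/B+C\alpha^4\le C(\tau^2+\alpha^2)\alpha^2.\tag{B.1}$$

*Part (a).* Condition on $\mathbb F_i$ and on the deeper levels of the opening pass. Then $r_s^{(j)}/\alpha$ is the sum of a vector with second moment at most $C$ and an independent standard Gaussian vector.

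The first vector has norm at most $\sqrt{2C}$ with probability at least $1/2$. In that case the sum has norm at most $\tau$ with probability bounded below in terms of $\varepsilon$ and the problem. Applying this level by level, the event

$$A_i=\{\|r_s^{(j)}\|\le\tau\alpha\text{ for all }j\}$$

satisfies $\mathbb P(A_i\mid\mathbb F_i)\ge c(\varepsilon)>0$. Once $\alpha\le\tau$, (B.1) gives the required bound on $A_i$.

*Part (b).* The same description gives $\mathbb E\|r_s^{(j)}\|^2\le C\alpha^2$. By (B.1), $\mathbb Ee_k^2\le C\alpha^2$ in every window. A window has at most $2/\alpha$ elements, so the sum of $\mathbb Ee_k^2$ over all windows is at most $C\sum_i2^{-ai}<\infty$. Hence $e_k\to0$ along the windows.

Outside the windows, $v_k$ is the result of the pass at the latest refresh time $t_l$. By the Marcinkiewicz–Zygmund inequality and Lipschitz continuity, the error of that pass has $r$-th moment $\mathcal O(t_l^{-ar/4})$ for $r\ge2$. Taking $r>4/a$ shows that these errors tend to zero almost surely. Finally, $\|x_k-x_{t_l}\|=\mathcal O(t_l^{-a/2}\sqrt{\log t_l})$ almost surely, and the $\Phi^{(j)}$ are Lipschitz. □

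### B.2 Proof of Lemma 3.2

Put $\rho_j=\varepsilon^j\alpha$. Let $\bar G(x,y)$ be the chain product of the mean Jacobian samples at the points $(x,y^{(j)})$. It is bounded. The chain product is affine in each matrix separately, and the samples are conditionally independent. Hence $\mathbb EG=\mathbb E\bar G(x,y)$.

We compare $y$ with an exact forward pass that has the same perturbations:

$$\tilde y^{(j-1)}=f^{(j)}(x,\tilde y^{(j)})+\rho_{j-1}Z^{(j-1)},\qquad j=T,\dots,2.$$

Two Gaussians with covariance $\rho^2I$ and means $\mu,\mu'$ are within $\|\mu-\mu'\|/\rho$ in total variation. Given $(x,v)$, couple the laws of $y$ and $\tilde y$ one level at a time. Their total variation distance is at most

$$\sum_{j=2}^T\frac{\mathbb E\big[\|v^{(j-1)}-f^{(j)}(x,y^{(j)})\|\ \big|\ x,v\big]}{\rho_{j-1}}\le C\sum_{j=2}^T\frac{e+\rho_j}{\rho_{j-1}}\le C\Big(\varepsilon+\frac e{\rho_{T-1}}\Big).$$

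It follows that

$$\|\mathbb EG-\mathbb E\bar G(x,\tilde y)\|\le C(\varepsilon+\mathbb Ee/\rho_{T-1}).\tag{B.2}$$

For fixed $Z$, regard $F_Z(x)=f^{(1)}(x,\tilde y^{(1)})$ as a Lipschitz function of $x$. It satisfies

$$\sup_x|F_Z(x)-F(x)|\le C\sum_j\rho_j\|Z^{(j)}\|.$$

Each pair $(x,\tilde y^{(j)})$ has a density. By Rademacher's theorem and Assumption 2.1(iv), almost surely every $f^{(j)}$ is differentiable at its pair and the mean sample there is its Jacobian. The classical chain rule then gives $\bar G(x,\tilde y)=\nabla F_Z(x)$.

Since $Z$ is independent of $x$, Gaussian integration by parts yields

$$\|\mathbb E\nabla(F_Z-F)(x)\|=\lambda^{-2}\big\|\mathbb E[(F_Z-F)(x)\,(x-\bar x)]\big\|\le C\rho_1/\lambda.$$

Adding this to (B.2) completes the proof. □

### B.3 Proof of Lemma 3.3

Fix $\varepsilon$ and consider late epochs with $\varepsilon_i=\varepsilon$. Let $\mathbb H_k$ be the history just before $\xi_{k-1}$ is drawn, and put $\bar x_k=x_{k-1}-\alpha_{k-1}G_{k-1}$. Given $\mathbb H_k$, the iterate $x_k$ has law $N(\bar x_k,\nu^2\alpha_{k-1}^2I)$. Also, $x_k-\bar x_k\to0$ almost surely.

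For $s<k\le s+\ell$, define

$$g_k=\mathbb E[\nabla F(x_k)\mid\mathbb H_k],\qquad \psi_k=\mathbb E[G_k\mid\mathbb H_k]-g_k.$$

Both are uniformly bounded, and

$$\bar x_{k+1}=\bar x_k-\alpha_k(g_k+\psi_k)+\mu_k.$$

Here $\mu_k$ is $\mathbb H_{k+1}$-measurable, with $\mathbb E[\mu_k\mid\mathbb H_k]=0$ and $\mathbb E[\|\mu_k\|^2\mid\mathbb H_k]\le C\alpha^2$.

Apply Lemma 3.2 given $\mathbb H_k$, with $\lambda=\nu\alpha_{k-1}\ge2\nu\alpha/3$, and then apply Lemma 3.1(a). Since $\tau=\varepsilon^T$, we obtain $\mathbb E[\|\psi_k\|\mid\mathbb F_i^+]\le C_1\varepsilon$ on $A_i$, with $C_1$ independent of $\varepsilon$.

Call the epoch *good* if $A_i$ occurs and

$$\sum_{k=s+1}^{s+\ell}\alpha_k\|\psi_k\|\le4C_1\varepsilon\tau,\qquad\max_{s<n\le s+\ell}\Big\|\sum_{k=s+1}^n\mu_k\Big\|\le\alpha^{1/4}.$$

Given $\mathbb F_i^+$, on $A_i$, the first condition fails with probability at most $1/4$ by Markov's inequality. The second fails with probability at most $C\sqrt\alpha$ by Doob's inequality. A late epoch is therefore good with probability at least $c(\varepsilon)/2$ given $\mathbb F_i$. Goodness is $\mathbb F_{i+1}$-measurable, so the conditional Borel–Cantelli lemma gives infinitely many good epochs almost surely.

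Now fix such an outcome with $\{x_k\}$ bounded. For each good epoch, form step functions $X^i,g^i,\psi^i$ by holding $\bar x_k,g_k,\psi_k$ for time $\alpha_k$, starting from $k=s+1$. For large $i$ they cover $[0,\tau/2]$, and

$$X^i(t)=X^i(0)-\int_0^t(g^i+\psi^i)+o(1)\quad\text{uniformly in }t.$$

Along a subsequence, $X^i(0)$ converges and $g^i,\psi^i$ converge weakly in $L^2$ to some $g,\psi$. Then $X^i$ converges uniformly to a Lipschitz arc $X$ in $\Omega$, with $\dot X=-g-\psi$. Weak lower semicontinuity gives $\int\|\psi\|\le4C_1\varepsilon\tau$, which is (3.1).

It remains to identify $g$. The vector $g^i(t)$ is an average of $\nabla F$ under Gaussian laws that concentrate at $X(t)$. Upper semicontinuity of $\partial F$ gives, for each $p\in\mathbb R^d$,

$$\limsup_i\langle p,g^i(t)\rangle\le\max_{g'\in\partial F(X(t))}\langle p,g'\rangle.$$

Integrate over any measurable set of times and apply Fatou's lemma. This shows that $\langle p,g(t)\rangle$ obeys the same bound almost everywhere. Taking a countable dense set of $p$ and using convexity of $\partial F(X(t))$, we obtain $g(t)\in\partial F(X(t))$ almost everywhere. There are only countably many $\varepsilon$, so the lemma follows. □

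### B.4 Proof of Lemma 3.4

Let $\mathcal S(x)$ be the convex hull of all chain products of matrices $J^{(j)}\in\partial f^{(j)}(x,\Phi^{(j)}(x))$. This map is bounded and has a closed graph. We use two published results.

**Fact 1** (Bolte and Pauwels [5])**.** For semialgebraic Lipschitz components, $\mathcal S$ is a conservative field for $F$. That is, along every absolutely continuous arc $X$, for almost every $t$, we have $(F\circ X)'(t)=\langle p,\dot X(t)\rangle$ for all $p\in\mathcal S(X(t))$. Moreover, $\partial F\subseteq\mathcal S$, and $F$ takes finitely many values on $\{x:0\in\mathcal S(x)\}$.

**Fact 2** (Benaïm, Hofbauer and Sorin [2, Theorem 3.6 and Proposition 3.27])**.** Let $\mathcal S$ be a bounded map with a closed graph and nonempty convex values. Let $x_{k+1}=x_k-\alpha_k(p_k+\eta_k)$ be a bounded sequence, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Let $F$ be continuous, and suppose the following.

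(i) $\operatorname{dist}((x_k,p_k),\operatorname{graph}\mathcal S)\to0$.

(ii) $\sup\{\|\sum_{l=k}^n\alpha_l\eta_l\|:\ \sum_{l=k}^n\alpha_l\le1\}\to0$ as $k\to\infty$.

(iii) Every solution of $\dot X\in-\mathcal S(X)$ has $F(X(t))\le F(X(0))$ for $t>0$, with strict inequality if $0\notin\mathcal S(X(0))$.

(iv) $F(\{x:0\in\mathcal S(x)\})$ has empty interior.

Then $F$ is constant on the set of limit points of $\{x_k\}$.

Part (a) is contained in Fact 1. For (b), apply Fact 2 with $p_k=\bar G(x_k,y_k)$ and $\eta_k=G_k-p_k+\nu\xi_k$.

For $k\ge2$, each pair $(x_k,y_k^{(j)})$ has a density, so $p_k$ is almost surely a chain product of true Jacobians. By Lemma 3.1(b), $y_k^{(j)}-\Phi^{(j)}(x_k)\to0$ almost surely. Every limit point of $(x_k,p_k)$ thus lies in the graph of $\mathcal S$, which gives (i).

The $\eta_k$ are sums of bounded martingale differences and independent Gaussian vectors. By the maximal Azuma–Hoeffding inequality, the supremum in (ii) exceeds $\delta$ with probability at most $C\exp(-\delta^2k^a/C)$. These probabilities are summable, which gives (ii).

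Along a solution of the inclusion, Fact 1 gives $(F\circ X)'=-\|\dot X\|^2$. A solution that is constant on an interval $[0,t]$ must have $0\in\mathcal S(X(0))$. This gives (iii), and (iv) is part of Fact 1. □

## C Proof of Theorem 4.1

Consider an auxiliary run in which

$$x_{k+1}=x_k-\alpha_k(\operatorname{sgn}x_k+\nu\xi_k),$$

while the estimates follow their usual updates. Let $p_k^{(T)}=|x_k|-F(x_k)$, so that $|p_k^{(T)}|\le2|x_k|$. For $2\le j<T$, let $p_k^{(j)}$ be the second coordinate of $y_k^{(j)}$ minus its first.

By linearity, subtracting the first coordinate of $y_k^{(1)}$ from its other coordinates gives the numbers $p_k^{(1)}\pm\sigma W_{k,i}$, $1\le i\le m$. Here $p_k^{(1)}$ depends only on the sequence $\{x_k\}$, and

$$W_1=\zeta^{1},\qquad W_{k+1}=(1-\beta_{1,k})W_k+\beta_{1,k}\zeta^{k+1},$$

where the $\zeta^k$ are the independent level-2 noises. The processes $p^{(1)}$ and $W$ are independent, and neither depends on $\sigma$.

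*The gap is small.* Choose $a'<a''<a$ with $m(a'-b_1/2)>1$. Lemma 2.2 gives $p_k^{(T)}=\mathcal O(k^{-a''})$. We show that each level preserves this bound.

An extrapolated level satisfies

$$p_{k+1}^{(j)}-p_{k+1}^{(j+1)}=(1-\beta_{j,k})\big(p_k^{(j)}-p_k^{(j+1)}\big).$$

The initial difference is zero, so $p^{(j)}=p^{(j+1)}$.

A basic level satisfies $p_{k+1}^{(j)}=(1-\beta_{j,k})p_k^{(j)}+\beta_{j,k}p_{k+1}^{(j+1)}$. Put $R_k=k^{a''}|p_k^{(j)}|$, and let $K$ bound $k^{a''}|p_k^{(j+1)}|$. Since $b_j<1$, all large $k$ satisfy

$$R_{k+1}\le(1-\beta_{j,k}/2)R_k+\beta_{j,k}K.$$

Thus $R_k$ is bounded. The same argument applies if the innermost sample is taken at $x_k$ instead of $x_{k+1}$. We conclude that $p_k^{(1)}=\mathcal O(k^{-a''})$ almost surely.

*The noise is larger.* The coordinates of $W_k$ are independent Gaussians. Their common variance satisfies $V_1=1$ and $V_{k+1}=(1-\beta_{1,k})^2V_k+\beta_{1,k}^2$. Induction gives $V_k\ge c\beta_{1,k}$ with $c=\min\{1/2,1/c_1\}$. Therefore

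$$\mathbb P(\|W_k\|_\infty\le k^{-a'})=\mathcal O\big(k^{-m(a'-b_1/2)}\big),$$

which is summable. Almost surely, $W_k\ne0$ for all $k$, and $|p_k^{(1)}|/\|W_k\|_\infty\to0$.

*The two runs agree.* Let

$$E_\sigma=\{\sigma\|W_k\|_\infty>|p_k^{(1)}|\text{ for all }k\}.$$

On $E_\sigma$, the first coordinate of $y_k^{(1)}$ is never minimal, so the chain product equals $\operatorname{sgn}x_k$. By induction, the actual run equals the auxiliary run, and it converges to $0$. The ratios $|p_k^{(1)}|/\|W_k\|_\infty$ are almost surely bounded, so $\mathbb P(E_\sigma)\to1$ as $\sigma\to\infty$.

Finally, fix any $\sigma>0$. Since the ratios tend to zero, there is $k_0$ such that the inequalities defining $E_\sigma$ hold for all $k\ge k_0$ with positive probability. Given $p^{(1)}$ and $(W_k)_{k\ge k_0}$, the vector $(W_1,\dots,W_{k_0-1})$ is a nondegenerate Gaussian. The finitely many remaining inequalities then hold with positive conditional probability. Hence $\mathbb P(E_\sigma)>0$. □
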